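\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\pcr}{\mathrm{pcr}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\occ}{\mathit{occ}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\mv}{\mathit{mv}}

\title{Competing with Optimal DPLL Is NP-Hard,\\
Even for Resolution and Polynomial Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The efficiency of DPLL depends on how it chooses its branching variables.
Resolution and polynomial calculus can have exponentially shorter proofs than
DPLL, so a solver based on them might make up for imperfect choices and stay
within a polynomial of the best DPLL run. We prove that no such solver does
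so on all formulae, unless P${}={}$NP. For every fixed field and every
constant $c$, it is NP-hard to distinguish formulae $F$ that have a DPLL tree
of size at most $|F|$ from formulae that have no refutation of size $|F|^c$
in polynomial calculus with resolution. Hence every proof system that lies
between these two is automatizable if and only if P${}={}$NP. For this range
of systems, non-automatizability was known under stronger assumptions from
parameterized and exponential-time complexity. The gap is the largest
possible: the constant $c$ cannot be replaced by an efficiently computable
function tending to infinity, unless NP has subexponential-time algorithms.
\end{abstract}

\section{Introduction}

A satisfiability solver consists of inference rules and of a way of choosing
how to apply them. In DPLL \cite{DLL62,DP60} the choice is a variable to
branch on, and the best choices produce the smallest search tree of the
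formula. Liberatore \cite{Lib00,Lib02} proved that recognizing an optimal
choice is hard for NP, for coNP, and for $\Delta^p_2[\log n]$. The designer
of a solver would be content with much less than optimality. A run that is
polynomially longer than the best run of DPLL would do, and it may use
stronger rules, such as clause learning or Gr\"obner basis computations.

We show that even this goal is NP-hard. The stronger rules just mentioned are
captured by polynomial calculus with resolution (PCR). For every fixed field
and every constant $c$, we reduce satisfiability to the problem of telling
whether an unsatisfiable formula $F$ has a search tree of size at most $|F|$,
or has no PCR refutation of size $|F|^c$ over that field. It follows that no
proof system between DPLL and PCR is automatizable unless P${}={}$NP. Here
automatizable means that refutations can be found in time polynomial in the
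size of the formula and of its shortest refutation.

Two lines of work lead to this question. Alekhnovich and Razborov
\cite{AR08} proved a gap between tree-like and general resolution, which was
later extended to PCR \cite{GL10,MPW19}. These results cover all systems in
between, but assume the intractability of the parameterized class W[P] or the
Exponential Time Hypothesis. Atserias and M\"uller \cite{AM20} obtained
NP-hardness for general resolution, and their method was extended to
algebraic systems \cite{dRG21}. The short proofs in these reductions are not
search trees, so they leave open whether a solver can compete with DPLL. Our
theorem has the range from DPLL to PCR of the first line of work and the
assumption of the second.

NP-hardness may look impossible here, since a search tree can be found in
time quasi-polynomial in the size of the optimal one \cite{EH89,BP96}.
However, the tree so found may itself be quasi-polynomially large. Our result
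shows that this algorithm cannot be improved to output refutations of
polynomial size, even in PCR, unless NP has quasi-polynomial-time algorithms.
We also prove that subexponential time does give trees of polynomial size.
This is why the exponent $c$ has to be a constant.

Section~\ref{sec-prelim} contains the definitions and a lemma on monotone
circuits. Section~\ref{sec-dpll} defines our formulae and builds their search
trees. Section~\ref{sec-pc}, the main technical part, proves the lower bound
for PCR. The hardness results are derived in Section~\ref{sec-hard}, and the
algorithm is given in Section~\ref{sec-alg}. Section~\ref{sec-concl} compares
the results with the literature and lists open questions.

\section{Preliminaries}
\label{sec-prelim}

A formula is a set of clauses. Its size $|F|$ is the number of its clauses
plus the number of its literal occurrences. We identify true with $1$ and
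false with $0$. For a set of literals $I$, we write $F|I$ for the result of
making them true in $F$ and simplifying. We write $[t]$ for
$\{1,\ldots,t\}$. A field $\F$ is fixed throughout. QP is the class of
problems solvable in time $2^{(\log n)^{O(1)}}$.

\subsection{Search Trees}

A {\em search tree} of $F$ is a binary tree whose internal nodes query
variables, such that the answers along each branch falsify a clause of $F$.
We write $(x~T_0~T_1)$ for the tree that queries $x$ and continues with $T_0$
if $x$ is false and with $T_1$ otherwise. Let $s(F)$ be the least number of
leaves of a search tree of $F$, or $\infty$ if $F$ is satisfiable. Pruning a
tree shows that $s(F|I) \leq s(F)$.

These are the trees of plain backtracking. DPLL adds unit propagation and the
monotone literal rule. These rules never enlarge the optimal tree, and shrink
it by a factor of at most $O(n)$ on formulae with $n$ variables. The size of
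tree-like resolution is also polynomially related to $s(F)$ and $|F|$. Our
results are not affected by such differences.

\subsection{Resolution and Polynomial Calculus}

Resolution derives $\gamma \vee \delta$ from $\gamma \vee x$ and
$\delta \vee \neg x$, and may use a derived clause any number of times.

Polynomial calculus with resolution \cite{CEI96,ABRW02} works with
polynomials over $\F$. Every variable $x$ has a twin $\bar x$. A clause
$\gamma$ is represented by the monomial that is $1$ exactly when $\gamma$ is
false:
\[
m_\gamma = \prod_{x \in \gamma} \bar x \prod_{\neg x \in \gamma} x .
\]

\begin{definition}
A PCR refutation of $F$ is a sequence of polynomials, called lines, that ends
with $1$. Each line is one of the following:
\begin{enumerate}
\item an axiom, that is, $m_\gamma$ for some $\gamma \in F$, or $x^2-x$, or
$x+\bar x-1$;
\item a linear combination of two earlier lines;
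\item an earlier line multiplied by a variable or by a twin.
\end{enumerate}
Its size is the total number of monomials in its lines. The least size of a
PCR refutation of $F$ is denoted by $\pcr(F)$.
\end{definition}

A resolution refutation with $S$ clauses over $n$ variables translates into a
PCR refutation of size $O(nS)$. In particular, $\pcr(F)=O(n\,s(F))$.

We need one known fact about degree. We identify functions from a Boolean
cube to $\F$ with multilinear polynomials, so that $y^2=y$ and $\bar y=1-y$.
Let $H$ be a 3-CNF formula over $y_1,\ldots,y_t$, and let $d \geq 3$. Let
$I_d(H)$ be the smallest linear space of multilinear polynomials that
contains $m_\gamma$ for all $\gamma \in H$, and that contains $y_jf$ whenever
it contains a polynomial $f$ of degree less than $d$. Every member of
$I_d(H)$ has a polynomial calculus derivation from $H$ of degree at most $d$.
Random 3-CNF formulae of large constant density are unsatisfiable and require
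linear degree over any field \cite{AR03}. This gives the following lemma.

\begin{lemma}[\cite{AR03}]
\label{base}
For every $d \geq 3$ there is an unsatisfiable 3-CNF formula $H$ such that
$1 \notin I_d(H)$.
\end{lemma}

\subsection{Which Problem?}

For every positive integer $c$, we study the following gap version of the
optimal tree size problem of \cite{Lib02}.

\begin{description}
\item[{\sc Name:}] Tree size against PCR size (GAP$_c$)
\item[{\sc Instance:}] An unsatisfiable formula $F$ such that either
$s(F) \leq |F|$ or $\pcr(F) > |F|^c$;
\item[{\sc Question:}] Is $s(F) \leq |F|$?
\end{description}

A proof system is a sound and complete notion of refutation that can be
checked in polynomial time. For a proof system $Q$, let $s_Q(F)$ be the
length of the shortest refutation of $F$. The system is {\em automatizable}
if some algorithm finds a refutation of every unsatisfiable $F$ in time
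polynomial in $|F|+s_Q(F)$.

\begin{definition}
A proof system $Q$ lies between DPLL and PCR if, for unsatisfiable formulae
$F$, the value $s_Q(F)$ is bounded by a polynomial in $|F|+s(F)$, and
$\pcr(F)$ is bounded by a polynomial in $|F|+s_Q(F)$.
\end{definition}

Tree-like, regular and general resolution are examples. So is any other
restriction of resolution that allows all tree-like proofs. Over a finite
field or the rationals, so are PCR and the Nullstellensatz system with twin
variables.

\subsection{Monotone Circuits}

A monotone circuit $C$ is made of inputs, constants, and binary AND and OR
gates. Its number of nodes is $|C|$. It {\em accepts} a set of inputs if it
outputs true when exactly these inputs are true. Let $\opt(C)$ be the least
size of an accepted set.

Like the reductions in \cite{ABMP01,AR08}, ours goes through this quantity.
We need circuits for which $\opt(C)$ is either bounded by a fixed polynomial
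or larger than a polynomial of our choice. We obtain them from the expanders
of Guruswami, Umans and Vadhan, together with Marx's idea \cite{Mar13} of
taking a conjunction over a perfect family of hash functions.

\begin{lemma}[{\cite[Theorem~1.3]{GUV09}}, with $\alpha=1$ and
$\varepsilon=1/2$]
\label{guv}
Let $2 \leq K \leq 2^\ell$. There are a positive integer $D=O(\ell^4)$, a set
$U$ of at most $D^2K^2$ elements, and a map $\Gamma$ from
$\{0,\ldots,2^\ell-1\}$ to subsets of $U$ of size at most $D$, such that the
images of any $K$ distinct integers have a union of size at least $DK/2$. The
map is computable in time polynomial in $\ell$.
\end{lemma}

\begin{lemma}
\label{circuit}
There are a constant $\kappa$ and an algorithm with the following behavior.
Its input is a 3-CNF formula $\varphi$ over $N \geq 2$ variables and an
integer $h$ with $N \leq h < 2^N$. In time polynomial in $h$, it outputs a
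monotone circuit $C$ with $|C| \leq h^\kappa$ that accepts some set, and such
that:
\begin{enumerate}
\item if $\varphi$ is satisfiable, then $\opt(C) \leq N^\kappa$;
\item if $\varphi$ is unsatisfiable, then $\opt(C) > h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{guv} with $\ell=N+1$ and $K=2h+2$. The elements of $U$ will
be inputs of the circuit. We identify a binary string $\xi$ of length at most
$N$ with the integer whose binary expansion is $1\xi$. A set $X \subseteq U$
{\em covers} $\xi$ if $\Gamma(\xi) \subseteq X$. Since $DK/2>h$, a set of at
most $h$ elements covers fewer than $K$ strings.

For a prime $q$, we build a circuit $C_q$ that extends covered strings one
bit at a time, storing each of them at the address given by its residue
modulo $q$. It has a {\em register} $(i,v)$ for each length
$0 \leq i \leq N$ and each residue $v$. The register consists of a gate
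$\occ_{i,v}$ and of gates $\bit_{i,v,l,e}$ for $l \in [i]$ and
$e \in \{0,1\}$. It {\em holds} a string $\xi$ of length $i$ if
$\occ_{i,v}$ and all gates $\bit_{i,v,l,\xi_l}$ are true. It holds $\xi$ {\em
exactly} if, in addition, its other gates are false. It is {\em blank} if all
its gates are false.

Let $P$ be a property of strings of length $i$, given by a Boolean circuit.
Push the negations to the inputs, and replace the literal stating $\xi_l=e$
with $\bit_{i,v,l,e}$. Call the resulting monotone circuit
$\langle P \rangle_{i,v}$. It is true if the register holds a string that
satisfies $P$. It equals $P(\xi)$ if the register holds $\xi$ exactly.

All gates $\occ_{0,v}$ are the constant true. For $i<N$, a bit $e$, and
residues $v$ and $v'$, define the {\em move} gate
\[
\mv_{i,v,e,v'} = \occ_{i,v} \wedge
\langle \xi e \equiv v' \bmod q \rangle_{i,v} \wedge
\bigwedge_{u \in U}
\bigl( u \vee \langle u \notin \Gamma(\xi e) \rangle_{i,v} \bigr).
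\]
A true move gate copies the register $(i,v)$ into $(i+1,v')$ and appends $e$:
\begin{align*}
\occ_{i+1,v'} &= \bigvee_{v,e} \mv_{i,v,e,v'}, \\
\bit_{i+1,v',l,e'} &= \bigvee_{v,e}
(\mv_{i,v,e,v'} \wedge \bit_{i,v,l,e'}) \qquad \text{for } l \leq i, \\
\bit_{i+1,v',i+1,e} &= \bigvee_{v} \mv_{i,v,e,v'}.
\end{align*}
The output of $C_q$ is $\bigvee_v (\occ_{N,v} \wedge
\langle \xi \text{ satisfies } \varphi \rangle_{N,v})$.

Let $C'$ be the conjunction of $C_q$ over the first $(N+1)K^2$ primes. Let
$C$ be the disjunction of $C'$ with the conjunction of $h+1$ new inputs. This
circuit accepts some set, and it is built in time polynomial in $h$.

Assume that $\xi$ satisfies $\varphi$. Let $X$ be the union of the images
under $\Gamma$ of the nonempty prefixes of $\xi$. Then
$|X| \leq ND=O(N^5)$. By induction on the length, on input $X$ every prefix
is held by the register of its length and residue, in every $C_q$. Thus $C$
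accepts $X$.

Assume now that $\varphi$ is unsatisfiable. It suffices to show that $C'$
rejects every $X \subseteq U$ with $|X| \leq h$. The product of the positive
pairwise differences of the strings covered by $X$ is less than
$2^{(N+1)K^2}$. Hence one of our primes $q$ does not divide it, and the
covered strings are distinct modulo $q$.

We claim that in $C_q$ every register $(i,v)$ with $i \geq 1$ is blank or
holds exactly a covered string congruent to $v$. The registers of length $0$
hold exactly the empty string. By induction, a true move gate into
$(i+1,v')$ comes from a register that holds some $\xi$ exactly. Its
definition then says that $\xi e$ is covered and congruent to $v'$. There is
at most one such string, so all true move gates into $(i+1,v')$ write the
same one. If there is no true move gate, the register is blank. This proves
the claim. Since no string satisfies $\varphi$, the output of $C_q$ is false.
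\end{proof}

\section{DPLL and Backtracking}
\label{sec-dpll}

The ratio given by Lemma~\ref{circuit} is smaller than the circuit, whereas
we need a ratio that exceeds any given power of the size of the formula. The
product of formulae studied in \cite{Lib02} multiplies the sizes of search
trees, but it also multiplies the numbers of clauses. We use a construction
that has the first effect without the second.

We start from a formula $H$ over $y_1,\ldots,y_t$, and store each $y_j$ in a
{\em block} of slots. A slot is either empty or full, and has a content. The
clauses of $H$ must be satisfied by the contents of any choice of full slots.
This is a variant of the indexing gadget \cite{RM99}. The difference is that
full slots are forced to exist by a circuit, which must reject the set of
inputs whose slots are all empty. Each input has two slots, and each block
has $M$ copies of the circuit. Both redundancies are used only in the lower
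bound.

\begin{definition}
\label{formula}
Let $C$ be a monotone circuit with set of inputs $U$, let $H$ be a 3-CNF
formula over $y_1,\ldots,y_t$, and let $M \geq 1$. The slots of block
$j \in [t]$ are the triples $(j,u,e)$ with $u \in U$ and $e \in \{0,1\}$. The
variables of block $j$ are:
\begin{itemize}
\item $x_{j,u,e}$, meaning that the slot is empty, and $z_{j,u,e}$, its
content;
\item the selectors $a_{j,0},\ldots,a_{j,M}$;
\item the node variables $g_{j,i}$, for each node $g$ of $C$ and each copy
$i \in [M]$.
\end{itemize}
The formula $F(C,H,M)$ has three groups of clauses.
\begin{enumerate}
\item For each $j$, the unit clauses $a_{j,0}$ and $\neg a_{j,M}$.
\item For each $j$ and $i \in [M]$, the following clauses, each extended with
the literals $\neg a_{j,i-1} \vee a_{j,i}$:
\[
\begin{array}{ll}
\neg x_{j,u,0} \vee \neg x_{j,u,1} \vee g_{j,i}
  & \text{if $g$ is the input $u$;} \\
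\neg g'_{j,i} \vee \neg g''_{j,i} \vee g_{j,i}
  & \text{if $g=g' \wedge g''$;} \\
\neg g'_{j,i} \vee g_{j,i} \text{ and } \neg g''_{j,i} \vee g_{j,i}
  & \text{if $g=g' \vee g''$;} \\
g_{j,i} & \text{if $g$ is the constant true;} \\
\neg g_{j,i} & \text{if $g$ is the output.}
\end{array}
\]
\item For each $\gamma \in H$ and each choice of a slot $(j,u_j,e_j)$ for
every variable $y_j$ of $\gamma$, the clause obtained from $\gamma$ by
replacing $y_j$ with $x_{j,u_j,e_j} \vee z_{j,u_j,e_j}$ and $\neg y_j$ with
$x_{j,u_j,e_j} \vee \neg z_{j,u_j,e_j}$.
\end{enumerate}
\end{definition}

Every clause has at most six literals, and the size of the formula is
$O(tM|C|+|H||C|^3)$. The number of blocks does not appear in the exponent of
this bound. It does in the following one.

\begin{lemma}
\label{upper}
If $H$ is unsatisfiable and $\opt(C) \leq k$, where $k \geq 1$, then
\[
s(F(C,H,M)) \leq (4k)^t \bigl(M(|C|+1)+3\bigr).
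\]
\end{lemma}

\begin{proof}
Let $W$ be an accepted set of at most $k$ inputs. The tree processes the
blocks in order. In block $j$, it queries the variables $x_{j,u,e}$ with
$u \in W$ until one is false. It then queries the content of that slot and
moves to the next block. There are at most $4k$ ways of moving on. After the
last block, the $t$ contents falsify a clause of $H$, so a clause of the
third group is falsified.

It remains to close the branch on which all these slots of block $j$ are
empty. We query $a_{j,0},a_{j,1},\ldots$ until one is false. If this is
$a_{j,0}$, or if none is false, a clause of the first group is falsified.
Otherwise we have an index $i$ with $a_{j,i-1}$ true and $a_{j,i}$ false. We
query $g_{j,i}$ for the nodes $g$ that are true on $W$, in topological order.
The first false answer falsifies a clause of the second group. If all answers
are true, the clause of the output is falsified. This subtree has at most
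$E=M(|C|+1)+2$ leaves.

If $T_j$ is the number of leaves from block $j$ on, then $T_{t+1}=1$ and
$T_j \leq 4kT_{j+1}+E$. Hence $T_1 \leq (4k)^t(E+1)$.
\end{proof}

\section{Polynomial Calculus}
\label{sec-pc}

We now prove that the formula is hard for PCR when $\opt(C)$ is large. By the
choice of $H$, the exponent of the bound can be made as large as we wish.

\begin{theorem}
\label{lower}
Let $r \geq 1$ be an integer, $w=r^2+1$ and $d=w(r+2)$. Let $H$ be a 3-CNF
formula over $t$ variables with $1 \notin I_d(H)$. For all sufficiently large
integers $\lambda$ and every monotone circuit $C$ with $\opt(C)>\lambda^4$,
\[
\pcr(F(C,H,\lambda^2)) > \lambda^r .
\]
\end{theorem}

The rest of the section proves this theorem. We set $M=\lambda^2$ and assume,
for a contradiction, that a refutation $\Pi$ of size at most $\lambda^r$
exists. The numbers $r$, $w$, $d$ and $t$ are constants. Asymptotic notation
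refers to $\lambda$ and does not depend on $C$.

The usual proof of a bound of this kind \cite{ALN16} would empty almost all
slots at random, leaving a refutation of $H$ of small degree. We cannot do
that, because $C$ may accept any set of more than $\lambda^4$ inputs. We
instead leave most slots undecided, and forbid some sets of them, chosen
according to $\Pi$, to be simultaneously full. These requirements may be
inconsistent with the circuits. We show that they can nevertheless be met on
all variables that any one monomial depends on, and that this is enough.

\subsection{A Random Restriction}

A {\em position} is a pair $(j,u)$ of a block and an input. A monomial {\em
mentions} a variable if it contains the variable or its twin. It mentions a
position if it mentions a variable $x$ or $z$ of one of its two slots. Let
$Z(m)$ be the set of positions of the variables $z$ mentioned by $m$. Put
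\[
\pi=\lambda^{-1/w}, \qquad \theta=\lambda^{2/w}, \qquad B=(\ln\lambda)^2 .
\]

We make the following random choices, all independently.
\begin{itemize}
\item In each block $j$, we {\em select} a uniform copy $i_j \in [M]$. We set
$a_{j,i}$ to true for $i<i_j$ and to false otherwise. The node variables of
the other copies receive uniform values.
\item In each position, we {\em discard} one of the two slots, chosen
uniformly. Its variable $x$ is set to true and its content receives a uniform
value. The other slot is {\em kept}.
\item Each position is {\em pinned} with probability $\pi$. This means that
the variable $x$ of its kept slot is set to false. The other positions are
{\em free}.
\end{itemize}
A monomial {\em survives} if none of its factors is set to $0$.

\begin{lemma}
\label{restriction}
For some outcome of these choices, every surviving monomial $m$ of $\Pi$ has
the following properties:
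\begin{enumerate}
\item it mentions at most $\theta$ positions;
\item $|Z(m)| \leq B$;
\item fewer than $w(r+1)$ positions of $Z(m)$ are pinned;
\item it mentions node variables of the selected copy in fewer than $r$
blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that a fixed monomial survives and violates one of the
properties with probability $o(\lambda^{-r})$.

A factor $x$ is set to $0$ with probability $\pi/2$, a factor $\bar x$ with
probability $1/2$, and a factor $z$ or $\bar z$ with probability $1/4$.
Different positions are independent. A monomial that violates the first
property therefore survives with probability at most
$(1-\pi/2)^\theta \leq \exp(-\lambda^{1/w}/2)$. One that violates the second
survives with probability at most $(3/4)^B=\lambda^{-\omega(1)}$.

If $|Z(m)| \leq B$, the third property fails with probability at most
$(B\pi)^{w(r+1)}=B^{w(r+1)}\lambda^{-r-1}$.

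Finally, suppose that $m$ mentions node variables of $\ell \geq 1$ copies in
a given block. The probability that one of these copies is selected and none
of the others sets a factor to $0$ is at most
$(\ell/M)2^{-(\ell-1)} \leq 1/M$. This happens in $r$ blocks with probability
at most $t^rM^{-r}=t^r\lambda^{-2r}$.
\end{proof}

We fix such an outcome. Let $V$ be the set of free positions, and $V_j$ the
set of those in block $j$. For each $v \in V$ we introduce a Boolean variable
$p_v$, meaning that its kept slot is full. For pinned $v$, we let $p_v$ be
the constant $1$. The variables that are still unassigned are replaced as
follows.
\begin{itemize}
\item In the kept slot of a position $v$ of block $j$, the variable $x$
becomes $1-p_v$, and $z$ becomes $p_vy_j$.
\item The variable $g_{j,i_j}$ becomes the value of the node $g$ on the set
of inputs $\{u \mid p_{(j,u)}=0\}$.
\end{itemize}
A twin becomes one minus the image of its variable. In this way every
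polynomial $f$ becomes a function $f^*$ of the Boolean variables $y_j$ and
$p_v$, which we write as a multilinear polynomial. The map $f \mapsto f^*$
respects sums and products, and sends the monomials that do not survive to
$0$.

For $Y \subseteq V$, a {\em function of $Y$} is a function of the variables
$p_v$ with $v \in Y$. The image of any variable or twin of block $j$ has the
form
\begin{equation}
\label{image}
\psi_0+\psi_1y_j, \qquad
\text{where $\psi_0$ and $\psi_1$ are functions of $V_j$.}
\end{equation}

\begin{definition}
Block $j$ is large in a set $Y \subseteq V$ if $|Y \cap V_j|>\theta$. The
rank of $Y$ is the number of blocks that are large in it. The set $Y$ is
closed if $V_j \subseteq Y$ for each such block $j$. The closure $\cl(Y)$ is
obtained by adding these sets $V_j$ to $Y$.
\end{definition}

The closure of $Y$ has the same rank as $Y$, and is the least closed set
containing $Y$.

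For a surviving monomial $m$ of $\Pi$, let $Y(m)$ consist of the free
positions that $m$ mentions, together with $V_j$ for every block $j$ in which
$m$ mentions a node variable of the selected copy. By
Lemma~\ref{restriction}, the set $Y(m)$ is closed and has rank at most $r-1$.
The function $m^*$ depends only on $y_1,\ldots,y_t$ and on the variables of
$Y(m)$.

\subsection{Forbidden Sets}

The degree of $m^*$ in the variables $y_j$ can be large only if $Z(m)$ has
free positions in many blocks. Let $\mathcal T$ be the family of all sets
$\tau$ of $w$ free positions, in $w$ different blocks, such that
$\tau \subseteq Z(m)$ for some surviving monomial $m$ of $\Pi$. We have
\[
|\mathcal T| \leq \lambda^rB^w \leq \lambda^{r+1}.
\]
We want no member of $\mathcal T$ to be entirely full. We achieve this by
forbidding subsets that are almost determined by any large part of them. The
way they are found resembles the extraction of kernels in sunflower
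arguments, as in \cite{ALWZ21}.

\begin{definition}
Let $\cnt(\sigma)$ be the number of members of $\mathcal T$ that contain
$\sigma$. A nonempty set $\sigma$ is forbidden if $\cnt(\sigma) \geq 1$ and
$\cnt(\sigma') \leq \lambda\,\cnt(\sigma)$ for every
$\sigma' \subseteq \sigma$ with $|\sigma \setminus \sigma'| \leq r$.
\end{definition}

\begin{lemma}
\label{forbidden}
Every member of $\mathcal T$ contains a forbidden set. If $Y$ has rank at
most $r$, the union of the forbidden sets contained in $Y$ has
$O(\lambda^3)$ positions.
\end{lemma}

\begin{proof}
Start with $\sigma=\tau \in \mathcal T$. As long as some $\sigma'$ violates
the inequality in the definition, replace $\sigma$ with $\sigma'$. Each step
multiplies $\cnt(\sigma)$ by more than $\lambda$. Since
$|\mathcal T| \leq \lambda^{r+1}$, there are at most $r$ steps. Each removes
at most $r$ positions, so at least $w-r^2=1$ positions remain. The final set
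is forbidden.

For the second claim, let $\sigma \subseteq Y$ be forbidden. Let $\sigma'$ be
its part outside the blocks that are large in $Y$. Since $\sigma$ has at most
one position in each block, $|\sigma \setminus \sigma'| \leq r$. At most
$t\theta$ positions of $Y$ lie outside the large blocks, so there are at most
$(t\theta+1)^w=O(\lambda^2)$ possible sets $\sigma'$.

Fix one of them. Every member of $\mathcal T$ has $2^w$ subsets, so
\[
\sum_{\sigma \supseteq \sigma'} \cnt(\sigma) \leq 2^w\cnt(\sigma').
\]
Each forbidden $\sigma$ that gives rise to $\sigma'$ contributes at least
$\cnt(\sigma')/\lambda>0$ to this sum. There are thus at most $2^w\lambda$ of
them, each with at most $w$ positions.
\end{proof}

\begin{definition}
An assignment to the variables $p_v$ with $v \in Y$ is admissible if it gives
the value $0$ to at most $\lambda^4$ positions of each block, and to at least
one position of each forbidden set contained in $Y$. The set of admissible
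assignments is denoted by $\Omega(Y)$.
\end{definition}

A restriction of an admissible assignment is admissible. Since forbidden sets
are nonempty, the empty assignment is admissible. The next lemma says that
admissible assignments can also be extended, and that one extension works for
all of them.

\begin{lemma}
\label{extension}
Let $Y \subseteq Y'$ be closed sets of rank at most $r$. There is an
assignment $\beta$ to $Y' \setminus Y$ such that
$\alpha \cup \beta \in \Omega(Y')$ for every $\alpha \in \Omega(Y)$.
\end{lemma}

\begin{proof}
Let $K$ be the union of the forbidden sets contained in $Y'$. Let $\beta$ be
$0$ on $K \setminus Y$ and $1$ elsewhere. A forbidden subset of $Y'$ receives
a $0$ from $\alpha$ if it lies in $Y$, and from $\beta$ otherwise.

If $V_j \subseteq Y$, then $\beta$ assigns nothing in block $j$. Otherwise
$|Y \cap V_j| \leq \theta$, because $Y$ is closed. Block $j$ then has at most
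$\theta+|K|$ zeros. By Lemma~\ref{forbidden} this number is $O(\lambda^3)$,
hence at most $\lambda^4$.
\end{proof}

\subsection{Reducing the Lines}

We now simplify each monomial using only the requirements on its own closure.
This is the method of Razborov \cite{Raz98} and of Alekhnovich and Razborov
\cite{AR03}; we prove all that we need of it.

Write $p_A=\prod_{v \in A}p_v$. Fix a linear order $\prec$ on the subsets of
$V$ that extends strict inclusion. Let $Y$ be closed and of rank at most $r$.
A set $A \subseteq Y$ is {\em standard for $Y$} if $p_A$, as a function on
$\Omega(Y)$, is not a linear combination of the functions $p_{A'}$ with
$A' \subseteq Y$ and $A' \prec A$. The monomials of the standard sets form a
basis of the functions on $\Omega(Y)$. For a function $f$ of $Y$, let
$R_Y(f)$ be the unique combination of them that agrees with $f$ on
$\Omega(Y)$.

Let $\mathcal P_i$ be the span of the monomials $p_A$ with $A \subseteq V$ of
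rank at most $i$. We define a linear map $R$ on $\mathcal P_r$ by
\[
R(p_A)=R_{\cl(A)}(p_A).
\]
It maps $\mathcal P_{r-1}$ into itself, and $R(1)=1$.

\begin{lemma}
\label{operator}
The map $R$ has the following properties.
\begin{enumerate}
\item If $Y$ is closed and of rank at most $r$, and $f$ is a function of $Y$,
then $R(f)=R_Y(f)$. In particular, $R(f)=0$ if $f$ vanishes on $\Omega(Y)$.
\item If $f \in \mathcal P_{r-1}$ and $\psi$ is a function of $V_j$, then
$\psi f \in \mathcal P_r$ and $R(\psi f)=R(\psi R(f))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_0 \subseteq Y$ be closed. We first show that a set $A$ that is
standard for $Y_0$ is standard for $Y$. Otherwise, $p_A$ equals on
$\Omega(Y)$ a combination of monomials $p_{A'}$ with $A' \subseteq Y$ and
$A' \prec A$. Substitute the assignment $\beta$ that Lemma~\ref{extension}
gives for $Y_0 \subseteq Y$. The monomial $p_A$ is unchanged. Each $p_{A'}$
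becomes $0$ or $p_{A' \cap Y_0}$, and $A' \cap Y_0 \prec A$. The resulting
identity holds on $\Omega(Y_0)$, which is a contradiction.

Now let $f$ be a function of $Y_0$. Then $R_{Y_0}(f)$ is a combination of
monomials that are standard for $Y$. It agrees with $f$ on $\Omega(Y)$,
because restrictions of admissible assignments are admissible. Hence
$R_{Y_0}(f)=R_Y(f)$. Taking $f=p_A$ and $Y_0=\cl(A)$ for each
$A \subseteq Y$ proves the first claim.

For the second claim we may assume that $f=p_A$, where $A$ has rank at most
$r-1$. The set $Y=\cl(A) \cup V_j$ is closed and has rank at most $r$. Both
$\psi f$ and $\psi R(f)$ are functions of $Y$, and they agree on $\Omega(Y)$.
The first claim applies to their difference.
\end{proof}

We apply $R$ to polynomials in both kinds of variables by treating the
polynomials in $y_1,\ldots,y_t$ as coefficients. For every line $f$ of $\Pi$,
the function $f^*$ is a combination, with such coefficients, of monomials in
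$\mathcal P_{r-1}$. We can therefore write
\begin{equation}
\label{coefficients}
R(f^*)=\sum_A c_A(y)\,p_A ,
\end{equation}
where the sets $A$ have rank at most $r-1$.

\begin{lemma}
\label{degree}
For every line $f$ of $\Pi$, all coefficients $c_A$ have degree less than
$d$.
\end{lemma}

\begin{proof}
By linearity, it suffices to consider a surviving monomial $m$ of $\Pi$. The
variables $y_j$ enter $m^*$ only through factors $p_vy_j$ and $1-p_vy_j$,
where $v \in Z(m)$ is a position of block $j$. After expanding these factors,
$m^*$ is a sum of terms of the form
\[
\psi \cdot \prod_{v \in A}p_v \cdot \prod_{j \in J}y_j .
\]
Here $\psi$ is a function of $Y(m)$, the set $A$ is contained in $Z(m)$, and
$J$ is the set of blocks met by $A$.

Suppose that $|J| \geq d=w(r+1)+w$. Fewer than $w(r+1)$ positions of $A$ are
pinned, so its free positions meet at least $w$ blocks. They contain a member
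of $\mathcal T$, and hence a forbidden set. This set lies in $Y(m)$, so
$\psi\prod_{v \in A}p_v$ vanishes on $\Omega(Y(m))$. By
Lemma~\ref{operator}, the map $R$ sends the term to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We show by induction on the lines $f$ of $\Pi$ that all coefficients in
(\ref{coefficients}) belong to $I_d(H)$. For the last line this says that
$1 \in I_d(H)$, contrary to the assumption.

The axioms $x^2-x$ and $x+\bar x-1$ have $f^*=0$. So do the clauses of the
first group, and the clauses of the second group for the copies that are not
selected, because the selectors satisfy them.

In the selected copy of block $j$, the node variables have their correct
values. All clauses of the copy thus have $f^*=0$, except the one stating
that the output is false. For that clause, $f^*$ is the value of $C$ on
$\{u \mid p_{(j,u)}=0\}$. This is a function of $V_j$, which is closed and of
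rank at most $1$. It vanishes on $\Omega(V_j)$ because $\opt(C)>\lambda^4$.
Hence $R(f^*)=0$.

Consider a clause of the third group, obtained from $\gamma \in H$. If one of
its slots is discarded, then $f^*=0$. Otherwise, the identities
$p_v(1-p_vy_j)=p_v(1-y_j)$ and $p_v \cdot p_vy_j=p_vy_j$ show that
$f^*=m_\gamma(y)\,p_A$, where $A$ is the set of its free positions. All
coefficients of $R(f^*)$ are then scalar multiples of $m_\gamma \in I_d(H)$.

Linear combinations preserve the claim. Finally, let a line $f$ satisfying
the claim be multiplied by a variable or a twin, whose image has the form
(\ref{image}). By Lemma~\ref{operator},
\[
R\bigl((\psi_0+\psi_1y_j)f^*\bigr)
=\sum_A c_A\,R(\psi_0p_A)+\sum_A y_jc_A\,R(\psi_1p_A).
\]
Each $c_A$ is in $I_d(H)$ by induction, and has degree less than $d$ by
Lemma~\ref{degree}. Hence $y_jc_A \in I_d(H)$. The coefficients of the new
line are linear combinations of the polynomials $c_A$ and $y_jc_A$, so they
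belong to $I_d(H)$.
\end{proof}

\section{Automatizability and the Choices of a Solver}
\label{sec-hard}

We now combine the two bounds. What matters is that the size of the formula,
and the size of its search tree in the satisfiable case, are powers of
$\lambda$ whose exponents do not depend on $r$.

\begin{theorem}
\label{main}
For every field $\F$ and every positive integer $c$, the problem GAP$_c$ is
NP-hard under deterministic polynomial-time many-one reductions, even for
formulae with at most six literals per clause.
\end{theorem}

\begin{proof}
Let $\kappa$ be the constant of Lemma~\ref{circuit}, which we take to be a
positive integer. Put $\mu=12\kappa+1$ and $r=c(\mu+1)$. Let $d$ be as in
Theorem~\ref{lower}, and let $H$ be given by Lemma~\ref{base}. It is a fixed
formula, over $t$ variables.

Let $\varphi$ be a 3-CNF formula over $N$ variables. By adding unused
variables, we may assume that $N$ exceeds any given constant. Put
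$\lambda=N^t$. Apply Lemma~\ref{circuit} with $h=\lambda^4$ to obtain a
circuit $C$ with $|C| \leq \lambda^{4\kappa}$, and let
$F_0=F(C,H,\lambda^2)$. Since $C$ accepts some set, $F_0$ is unsatisfiable by
Lemma~\ref{upper}. Its size is $O(\lambda^{12\kappa})$, hence at most
$\lambda^\mu$.

We obtain $F$ by adding to $F_0$ unit clauses over new variables until
$\lambda^\mu \leq |F| \leq \lambda^{\mu+1}$. Satisfying these clauses turns a
PCR refutation of $F$ into one of $F_0$ that is no larger. The whole
construction takes time polynomial in $N$.

If $\varphi$ is satisfiable, Lemma~\ref{upper} with $k=N^\kappa$ gives
\[
s(F) \leq 4^t\lambda^\kappa\bigl(\lambda^2(\lambda^{4\kappa}+1)+3\bigr)
\leq \lambda^\mu \leq |F| .
\]
If $\varphi$ is unsatisfiable, then $\opt(C)>\lambda^4$, and
Theorem~\ref{lower} gives $\pcr(F)>\lambda^r \geq |F|^c$.
\end{proof}

\begin{corollary}
\label{automatizable}
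A proof system that lies between DPLL and PCR is automatizable if and only if
{\rm P}${}={}${\rm NP}.
\end{corollary}

\begin{proof}
If P${}={}$NP, a shortest refutation can be found by trying the lengths in
increasing order and then fixing its symbols one at a time.

Conversely, assume that the system is automatizable. For some polynomial $q$,
the algorithm outputs a refutation within $q(|F|)$ steps whenever
$s(F) \leq |F|$. For some constant $c$, the existence of a refutation of
length at most $q(|F|)$ implies $\pcr(F) \leq |F|^c$. We can thus solve
GAP$_c$ by running the algorithm for $q(|F|)$ steps and checking its output.
\end{proof}

The proof also applies to some systems that do not simulate DPLL in general,
because the trees of Lemma~\ref{upper} have two further properties. First,
they query the variables in a fixed order, so they yield ordered resolution
refutations. Second, every branch has at most $2t$ false answers. The
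indicator polynomial of a branch then has at most $4^t$ monomials when
written without twins. It is a multiple of the polynomial of the falsified
clause, and the indicators of all branches sum to $1$. This gives small
refutations in Nullstellensatz and in polynomial calculus without twins. None
of these three systems is therefore automatizable unless P${}={}$NP.

Liberatore \cite{Lib02} distinguishes the time needed to generate a whole
proof from the time needed to make a single choice. Theorem~\ref{main} bounds
the second as well. Call a solver that works in steps {\em PCR-based} if,
whenever it declares $F$ unsatisfiable after $\ell$ steps, $\pcr(F)$ is
bounded by a fixed polynomial in $|F|+\ell$. DPLL is PCR-based under any
branching rule. So is clause learning under any policy for decisions,
restarts and clause deletion, because learned clauses are derived by
resolution \cite{BKS04}. The computation that chooses a step is unrestricted,
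and does not count toward the number of steps.

\begin{corollary}
\label{choices}
Assume that a deterministic PCR-based solver refutes every unsatisfiable $F$
in a number of steps polynomial in $|F|+s(F)$. If its $\ell$-th step is
computed in time polynomial in $|F|+\ell$, then {\rm P}${}={}${\rm NP}. If it
is computed in time quasi-polynomial in $|F|+\ell$, then
{\rm NP}${}\subseteq{}${\rm QP}.
\end{corollary}

\begin{proof}
For some polynomial $q$, the solver stops within $q(|F|)$ steps when
$s(F) \leq |F|$. For some constant $c$, it does not when $\pcr(F)>|F|^c$.
Running it for $q(|F|)$ steps solves GAP$_c$ in polynomial or
quasi-polynomial time, respectively.
\end{proof}

\section{Larger Gaps}
\label{sec-alg}

In this section we show that the exponent in Theorem~\ref{main} has to be
constant. The algorithm of \cite{EH89,BP96} rests on the fact that one
subtree of a tree has at most half of its leaves, and it keeps track of sizes
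only up to a factor of two. We keep track of the leading digit of the size in
base $k$. This costs more time and gives smaller trees.

\begin{theorem}
\label{algorithm}
There is an algorithm that takes a formula $F$ over $n \geq 1$ variables and
integers $k \geq 2$ and $L \geq 1$, and runs in time
$(kn)^{O(kL)}|F|^{O(1)}$. It either fails or outputs a search tree of $F$
with at most $(2k(n+1))^L$ leaves. It does not fail if $s(F)<k^L$.
\end{theorem}

\begin{proof}
The algorithm calls $A(F,L,0)$, where the procedure $A(G,i,b)$, for
$i \geq 0$ and $0 \leq b<k$, is the following.
\begin{enumerate}
\item If $G$ contains the empty clause, return a leaf.
\item If $b=0$, fail if $i=0$, and otherwise return the result of
$A(G,i-1,k-1)$.
\item For each variable $x$ of $G$ and all $b_0,b_1 \geq 1$ with $b_0+b_1=b$,
call $A(G|\{\neg x\},i,b_0)$ and $A(G|\{x\},i,b_1)$. If both return trees
$T_0$ and $T_1$, return $(x~T_0~T_1)$.
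\item Look for a literal $l$ over the variables of $G$ such that
$A(G|\{l\},i,0)$ returns a tree, and fail if there is none. For the first
such literal only, call $A(G|\{\neg l\},i,b)$. Fail if this call fails, and
otherwise join the two trees under the variable of $l$.
\end{enumerate}

We claim that the procedure succeeds if $s(G)<(b+1)k^i$. The proof is by
induction on the pair $(i,b)$ in lexicographic order, and then on the number
of variables. The cases of the first two steps are immediate. Otherwise, let
$s_0$ and $s_1$ be the numbers of leaves of the two subtrees of an optimal
tree. Then $\lfloor s_0/k^i \rfloor+\lfloor s_1/k^i \rfloor \leq b$. If both
summands are positive, the third step succeeds. If one is zero and the fourth
step is reached, that step finds a literal $l$. Whichever literal it finds,
$s(G|\{\neg l\}) \leq s(G)$, so its last call succeeds.

We next bound the output. Let $S_i=(2k(n+1))^i$. Assume that calls with
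parameters $(i,0)$ return at most $S_i$ leaves, as is true for $i=0$. A tree
returned with parameters $(i,b)$, where $b \geq 1$, begins with a path of at
most $n$ nodes created by the fourth step. Each has a side tree with at most
$S_i$ leaves. The path ends in a leaf or in a node created by the third step.
By induction on $b$, the tree has at most $(2b-1)(n+1)S_i$ leaves. Taking
$b=k-1$ proves the bound $S_{i+1}$ for the parameters $(i+1,0)$.

Finally, each call makes at most one call with the same pair $(i,b)$, and
that call has fewer variables. It makes $O(kn)$ calls with smaller pairs.
There are $kL+1$ pairs in all, so the total number of calls is
$(kn)^{O(kL)}$.
\end{proof}

Take $k=\lfloor |F|^{1/L} \rfloor+1$, and assume $|F| \geq 4$. If
$s(F) \leq |F|$, the algorithm finds a tree with at most $|F|^{3L}$ leaves in
time $2^{O(L|F|^{1/L}\log|F|)}$.

\begin{corollary}
\label{tight}
Let $c(\cdot)$ be a polynomial-time computable function tending to infinity.
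The version of GAP$_c$ with the exponent $c(|F|)$ is solvable in time
$2^{|F|^{o(1)}}$. It is therefore not NP-hard, unless every problem in NP is
solvable in time $2^{n^{o(1)}}$.
\end{corollary}

\begin{proof}
Use $L=\lfloor \min(c(|F|)/4,\log|F|) \rfloor$ and $k$ as above. Since $L$
tends to infinity, the time is $2^{|F|^{o(1)}}$. If $s(F) \leq |F|$, a tree
is found. If a tree is found, then $\pcr(F)=O(|F|^{3L+1})$, which is at most
$|F|^{c(|F|)}$ for large formulae.
\end{proof}

\section{Conclusions}
\label{sec-concl}

We have shown that it is NP-hard to come within any polynomial of the optimal
DPLL tree, even when the refutation may use the full strength of resolution
or of polynomial calculus. The assumption P${}\neq{}$NP is necessary for
non-automatizability. The gap cannot be widened unless NP has
subexponential-time algorithms.

Earlier NP-hardness results for search trees concern exact optimality
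\cite{Iwa97,Lib00,Lib02} or approximation factors of the form
$2^{\log^{1-o(1)}n}$ \cite{ABMP01}. Such factors are too small to exclude
automatizability. The closest predecessor of Theorem~\ref{main} is the work
of Alekhnovich and Razborov \cite{AR08}, who also turn a monotone circuit
into a formula with an upper bound for trees and a lower bound for general
proofs. Their result was derandomized in \cite{EGG08}, extended to polynomial
calculus in \cite{GL10}, and made quantitative under the Exponential Time
Hypothesis in \cite{MPW19}. In these constructions the proof size is
exponential in $\opt(C)$, so short proofs correspond to very small accepted
sets. In ours it is polynomial in $\opt(C)$, which leaves room for an
accepted set to encode an arbitrary NP witness. Large gaps for $\opt(C)$ in
the parameterized setting are proved in \cite{Mar13,GLRZ26}.

Two other groups of results are incomparable with ours. The reductions for
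general, regular and ordered resolution \cite{AM20,Bel20} and for algebraic
systems \cite{dRG21} give much larger gaps. By Corollary~\ref{tight}, such
gaps are not to be expected from a polynomial-time reduction when the short
proof is a search tree. De Rezende \cite{dR21} proves that automatizing
tree-like resolution in time $n^{o(\log n)}$ contradicts the Exponential Time
Hypothesis; related reductions, also of subexponential size, appear in
\cite{CdR25,CdRGS26}. These bounds apply even if the output is allowed to be
superpolynomial, but they stop at quasi-polynomial time.
Corollary~\ref{choices} concerns proofs of polynomial size, and goes beyond
quasi-polynomial time.

Some questions remain. Our lower bound does not cover resolution over
$k$-DNFs, for which a result under the Exponential Time Hypothesis is known
\cite{MPW19}. Nor does it cover cutting planes or sum-of-squares. We do not
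know whether Theorem~\ref{main} holds with any of these systems in place of
PCR, or whether it holds for clauses of three literals.

\end{document}
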